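\documentclass[english,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Pr}{\mathbb{P}}

\begin{document}

\title{Large Reed--Solomon Kernels Have the Best Average Scaling\\ among Linear Polar Kernels on Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pfister and Urbanke proved that polar codes with $m\times m$ Reed--Solomon kernels have gap to capacity $O(N^{-\rho})$ on erasure channels, where $N$ is the blocklength and $\rho\to1/2$ as $m\to\infty$. We ask how much can be gained by using another kernel of the same size. Define the scaling rate of a kernel through its gap to capacity averaged over the erasure probability, and let $\rho_m$ be the scaling rate of the Reed--Solomon kernel. Our main result is that, for all sufficiently large $m$, every invertible $m\times m$ matrix over any field $\F_q$ has scaling rate at most $\rho_m$ on the $q$-ary erasure channel, with equality exactly when all of its nested codes are maximum distance separable. Without averaging, and even with a different linear kernel for each effective channel, the exponent $\rho_m$ can be improved by at most $m^{-A}$, for any fixed $A$ and large $m$.

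We also find the cost of a small alphabet. For large $m$ and $q\le m/2$, the best exponent attainable with $m\times m$ matrices over $\F_q$, which may change from stage to stage, is $\rho_m-\Theta(q^{-1}m^{-1/2}(\ln m)^{-3/2})$. Finally, we show that the concavity conjecture of Pfister and Urbanke fails for every $m\ge2$, when the field is large and the exponent of the test function is small.
\end{abstract}

\section{Introduction}

On a channel with positive dispersion, the gap to capacity of a reliable code of length $N$ is at least of order $N^{-1/2}$~\cite{Strassen,PPV}. For polar codes~\cite{Arikan}, one seeks a gap of order $N^{-\rho}$. The scaling rate $\rho$, whose reciprocal is called the scaling exponent, depends on the kernel. Since the size of the kernel governs the cost of decoding, one would like to know which kernel of a given size has the largest $\rho$.

For Ar{\i}kan's kernel on the erasure channel, $\rho\approx0.276$~\cite{HAU,MHU}. Pfister and Urbanke~\cite{PU} proved that the Reed--Solomon (RS) kernels of Mori and Tanaka~\cite{MT} give $\rho\to1/2$ as their size $m$ grows. Fazeli, Hassani, Mondelli, and Vardy~\cite{FHMV} obtained the same limit with random binary kernels, reaching $1/2-\delta$ at size $\exp(O(\delta^{-1.01}))$. Extensions to noisy channels, with a separate kernel for each effective channel, appear in~\cite{GRY,WD}. These are achievability results, and they do not compare kernels of equal size. The best binary kernel is known for $m\le8$~\cite{FV}, and good binary kernels have been constructed up to $m=64$~\cite{YFV}. For the error exponent, the optimality of RS kernels follows from the partial-distance formula and the Singleton bound~\cite{MT}. No such formula is available for $\rho$, and we know of no published converse for all large kernels beyond $\rho\le1/2$.

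In the first part of this work, we prove that large RS kernels are exactly optimal. We consider $\F_q$-linear kernels on the $q$-ary erasure channel (QEC) under successive cancellation, and we define $\rho(G)$ by averaging the gap to capacity over the erasure probability. Theorem~\ref{thm:main} states that, for large $m$, the maximizers of $\rho(G)$ are the kernels whose nested codes are all maximum distance separable (MDS). Their common rate is denoted by $\rho_m$. Theorem~\ref{thm:pointwise} applies to each individual erasure probability and allows a different kernel for each effective channel. There, the possible gain over $\rho_m$ decays faster than any power of $m$. Constructions that merge several channel symbols into one, as in~\cite{DGGLW}, are outside this setting.

The RS kernel splits a channel with erasure rate $x$ into channels with erasure rates
\begin{equation}
\psi_k(x)=\sum_{l=k}^m b_l(x),\qquad b_l(x)\triangleq\binom ml x^l(1-x)^{m-l},\qquad k=1,\dots,m. \label{eq:psi}
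\end{equation}
It is easy to see that this is the best possible single step, as measured by any concave function. The difficulty is that polarization does not preserve concavity, so this comparison cannot be iterated. Moreover, a kernel may fail to be MDS on an exponentially small fraction of erasure patterns, and an expansion in powers of $1/m$ cannot detect such a defect. We handle moderate defects with a concave approximate eigenfunction, and tiny defects with a mixing argument for the adjoint operator.

In Section~\ref{sec:small}, we take up the problem, raised in~\cite{PU}, of distinguishing the role of the alphabet from that of the kernel size. For large $m$ and $q\le m/2$, Theorem~\ref{thm:price} shows that the unavoidable loss in the exponent has order $q^{-1}m^{-1/2}(\ln m)^{-3/2}$, when kernels may change from stage to stage. Theorem~\ref{thm:concave} disproves the concavity conjecture of~\cite{PU}.

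Lyapunov functions and concave test functions for polar codes come from~\cite{HAU}. The Gaussian approximation that starts our construction is the heuristic of~\cite{PU}. The mixing argument combines a Lasota--Yorke inequality~\cite{LY} with drift and minorization estimates of the kind used in~\cite{HM}.

\section{The Polarization Process}

A \emph{kernel} is an invertible $m\times m$ matrix $G$ over a finite field $\F_q$. Let $\cC_i$ be the span of its last $m-i$ rows. We call $G$ an \emph{MDS kernel} if every $\cC_i$ is MDS. For $m\le q$, the RS kernel is an example. Its rows are the evaluations of $X^{m-1},\dots,X,1$ at $m$ distinct points.

Suppose that the outputs in a set $E$ are erased and that inputs $1,\dots,i-1$ are known. Input $i$ is \emph{lost} if $\cC_{i-1}\setminus\cC_i$ contains a word supported on $E$. In that case nothing is known about it, and otherwise it is determined. Let $a_{i,l}$ be the fraction of $l$-sets for which input $i$ is lost. The $i$-th effective channel is a QEC with erasure rate $\varphi_i=\sum_la_{i,l}b_l$. We define the \emph{defects} of $G$ and its one-step operator by
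\[
d_l(G)\triangleq\sum_{i=1}^ma_{i,l}(1-a_{i,l}),\qquad S_Gg\triangleq\frac1{\sqrt m}\sum_{i=1}^m g(\varphi_i),
\]
and we write $S$ for the operator obtained with $\psi_i$ in place of $\varphi_i$.

A \emph{scheme} assigns an $m\times m$ kernel to each effective channel at each stage, in any manner. Let $X_n$ be the erasure rate of a uniformly chosen effective channel after $n$ stages, with $X_0=\epsilon$ and $N=m^n$. If $G$ is used throughout, then $\E g(X_n)=N^{-1/2}(S_G^ng)(\epsilon)$.

The following notation is used throughout:
\[
v(x)=x(1-x),\qquad V=v^{1/2},\qquad W=v^{1/8},\qquad \sigma=\sqrt{mv},\qquad \hat y=\ln\frac y{1-y}.
\]
Functions of $x$ are also viewed as functions of $u=\hat x$. We put $D=\mathrm d/\mathrm du=v\,\mathrm d/\mathrm dx$ and $\cN g=-v^2g''=(1-2x)Dg-D^2g$, where primes denote derivatives in $x$. Then $\cN V=V/4$ and $\cN W\asymp W$. Positive constants $c,C$, and those implied by $O$ and $\asymp$, may depend on fixed parameters such as $A$ below. They do not depend on $m$, $q$, $n$, $x$, or the kernels. Except in Lemma~\ref{lem:mix}, Remark~\ref{rem:concave}, and Theorem~\ref{thm:concave}, $m$ is assumed to be sufficiently large in terms of the fixed parameters.

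The first lemma is a form of the signature representation from reliability theory~\cite{Samaniego}.

\begin{lem}\label{lem:mix}
The matrix $P_{ij}=a_{i,j}-a_{i,j-1}$ is doubly stochastic, and $\varphi_i=\sum_jP_{ij}\psi_j$. The kernel is MDS if and only if all its defects vanish, and then $S_G=S$. For concave $g$ and every $l$,
\begin{equation}
S_Gg\ge Sg,\qquad S_Gv-Sv\ge m^{-1/2}d_l\,b_l^2. \label{eq:jensen}
\end{equation}
\end{lem}
\begin{IEEEproof}
As $i$ increases, $\dim(\cC_i\cap\F_q^E)$ falls from $|E|$ to $0$. It drops by one exactly at the lost inputs, so $\sum_ia_{i,l}=l$. Losing input $i$ is an increasing event, so $a_{i,l}$ increases from $0$ to $1$ with $l$. The first claim follows by summation by parts.

For an MDS kernel, every $l$-set loses inputs $1,\dots,l$. Conversely, if $d_l=0$, then all $l$-sets lose the same inputs. The complement of an information set of $\cC_l$ loses $1,\dots,l$. Hence no $l$-set supports a nonzero word of $\cC_l$, and $\cC_l$ is MDS.

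The first inequality is Jensen's. For the second, let $j$ be drawn from row $i$ of $P$. Then $v(\varphi_i)-\E v(\psi_j)=\operatorname{Var}\psi_j\ge\Pr(j\le l)\Pr(j>l)\,b_l^2$, and $\Pr(j\le l)=a_{i,l}$.
\end{IEEEproof}

\begin{rem}\label{rem:concave}
The operator $S$ does not preserve concavity for any $m\ge2$. If $g(x)=\min(x,\frac12)$, then $Sg$ is strictly convex between consecutive corners, by~\eqref{eq:partial} below.
\end{rem}

\begin{defn}
Fix $\gamma\ge1$. As in~\cite{PU}, the gap to capacity is $\Delta_n(\epsilon)\triangleq1-\epsilon-\Pr(X_n\le N^{-\gamma})$. For the scheme that uses $G$ throughout, let
\[
\rho(G)\triangleq\sup\Big\{\rho:\int_0^1\Delta_n(\epsilon)\dd\epsilon\le N^{-\rho}\text{ for all large }n\Big\}.
\]
We write $\rho_m$ for the common value of $\rho(G)$ on MDS kernels of size $m$.
\end{defn}

The next lemma relates the gap to $\E v(X_n)$. The fact that the choice of $\gamma$ is immaterial is familiar from~\cite{MHU}.

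\begin{lem}\label{lem:gap}
For every scheme and $\beta\in(0,\frac18]$,
\begin{equation}
\E v(X_n)-2/N\le\Delta_n(\epsilon)\le N^{\gamma\beta}\,\E v(X_n)^\beta. \label{eq:gap}
\end{equation}
Let $\bar S$ be an average of operators $S_G$ such that
\begin{equation}
\bar SW\le C(V+m^{-3/8}W). \label{eq:drift}
\end{equation}
Then $\bar S^nv^\beta\le1+C'\sum_{j<n}\bar S^jv$ for all $n$, where $C'$ depends on $\bar S$ and $\beta$.
\end{lem}
\begin{IEEEproof}
Since $\E X_n=\epsilon$, we have $\Delta_n=\E[\mathbf 1\{X_n>N^{-\gamma}\}-X_n]$. Both bounds in~\eqref{eq:gap} hold pointwise for this integrand.

As $x\to0$, the ratio $S_Gv^\beta/v^\beta$ tends to $m^{-1/2}\sum_i\varphi_i'(0)^\beta$. The numbers $\varphi_i'(0)=ma_{i,1}$ are nonnegative integers, so this limit is nondecreasing in $\beta$. By~\eqref{eq:drift}, its average is less than $1$. The same holds as $x\to1$. Therefore $\bar Sv^\beta\le v^\beta+C'v$, and we iterate.
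\end{IEEEproof}

The main work lies in the next three lemmas. Let $Q$ be the standard Gaussian tail function, and put
\[
\cI(g)\triangleq\int_{-\infty}^\infty g(Q(z))\dd z,\qquad\kappa\triangleq\cI(V).
\]
This is the constant $\mathfrak m(\frac12)\approx1.6147$ of~\cite{PU}. We only use that $\kappa\ge2\,\cI(v)=2/\sqrt\pi>1$.

\begin{lem}\label{lem:h}
Fix an integer $A\ge5$. There are $\Lambda=\kappa+O(m^{-3/8})$ and a function $h$, smooth on $(0,1)$ and symmetric about $\frac12$, such that
\[
|Sh-\Lambda h|\le m^{-A}h,\qquad \cN h\asymp h,\qquad cv^{0.6}\le h\le CV,
\]
and $h\ge cV$ wherever $v\ge m^{-2}$. Also, $S$ satisfies~\eqref{eq:drift}.
\end{lem}
\begin{IEEEproof}
See Section~\ref{sub:h}.
\end{IEEEproof}

In particular, $h-cv$ is concave for some $c>0$, and concavity gives $|Dh|\le h$.

\begin{lem}\label{lem:defect}
With $A$ and $\Lambda$ as above, every scheme satisfies
\begin{equation}
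\E v(X_n)\ge c'v(\epsilon)N^{-1/2}\big((1+\delta)\Lambda\big)^n \label{eq:lower}
\end{equation}
with $\delta=-m^{2-A}$. If $1\le l<m$ and every kernel of the scheme has $d_l\ge d$, where $m^{4-A}\le d\le1$, then~\eqref{eq:lower} holds with $\delta=cd\,l^{-3/2}(m\ln m)^{-1/2}$. The factor $c'>0$ is independent of $n$, $\epsilon$, and the scheme.
\end{lem}
\begin{IEEEproof}
See Section~\ref{sub:defect}.
\end{IEEEproof}

\begin{lem}\label{lem:near}
Take $A=60$. If $G$ is not MDS and $d_l(G)<m^{-50}$ for all $l$, then $S_G$ satisfies~\eqref{eq:drift} and, for all $n$,
\[
\int_0^1S_G^nh\dd x\ge(1+e^{-5m})^n\int_0^1S^nh\dd x.
\]
\end{lem}
\begin{IEEEproof}
See Section~\ref{sec:near}.
\end{IEEEproof}

We can now prove the main result.

\begin{thm}\label{thm:main}
There is an absolute constant $m_0$ such that, for $m\ge m_0$, every $m\times m$ kernel $G$ over any finite field that is not MDS satisfies
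\[
\rho(G)\le\rho_m-e^{-6m}.
\]
Thus, for $m\ge m_0$, the MDS kernels are exactly the maximizers of $\rho(G)$.
\end{thm}
\begin{IEEEproof}
Let $\lambda(G)=\limsup_n(\int S_G^nh\dd x)^{1/n}$. Suppose that $S_G$ satisfies~\eqref{eq:drift} and $\lambda(G)>1$. Since $cv\le h\le CW$, the second part of Lemma~\ref{lem:gap} shows that $\lambda(G)$ is unchanged if $h$ is replaced by $v$, or by $v^\beta$ with $\beta\le\frac18$. Letting $\beta\to0$ in~\eqref{eq:gap} gives $\rho(G)=\frac12-\log_m\lambda(G)$. For MDS kernels, Lemma~\ref{lem:h} gives $|\lambda(G)-\Lambda|\le m^{-A}$, so
\begin{equation}
\big|\rho_m-\tfrac12+\log_m\Lambda\big|\le m^{-A}. \label{eq:rho}
\end{equation}

Take $A=60$. If some $d_l(G)\ge m^{-50}$, then~\eqref{eq:lower} holds with $\delta\ge m^{-53}$. Together with~\eqref{eq:gap} and~\eqref{eq:rho}, this gives $\rho(G)\le\rho_m-m^{-54}$. Otherwise, Lemma~\ref{lem:near} gives $\rho(G)\le\rho_m-\log_m(1+e^{-5m})$.
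\end{IEEEproof}

Equation~\eqref{eq:rho} also locates the optimum: $\rho_m=\frac12-\frac{\ln\kappa}{\ln m}+O(m^{-3/8})$, in agreement with the heuristic in~\cite{PU}.

\begin{thm}\label{thm:pointwise}
For every $A>0$, there is an $m_0(A)$ with the following property. If $m\ge m_0(A)$ and $\epsilon\in(0,1)$, then for all large $n$, every scheme has $\Delta_n(\epsilon)\ge N^{-\rho_m-m^{-A}}$, while the RS scheme has $\Delta_n(\epsilon)\le N^{-\rho_m+m^{-A}}$.
\end{thm}
\begin{IEEEproof}
Apply the lemmas with $\lceil A\rceil+5$ in place of $A$. The lower bound follows from~\eqref{eq:gap}, \eqref{eq:lower}, and~\eqref{eq:rho}. For the upper bound, insert $S^jv\le C(\Lambda+m^{-A-5})^j$ into Lemma~\ref{lem:gap} and take $\beta$ small.
\end{IEEEproof}

\section{Large Reed--Solomon Kernels}

\subsection{Intuitive Picture}

The Gaussian approximation of~\cite{PU} suggests that $Sg\approx\cI(g)V$ for smooth $g$. We therefore write
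\[
Sg=\cI(g)V+Rg
\]
and expand the leading eigenfunction in powers of $R$. Our estimate for $R$ gains a power of $m$ but uses up derivatives, so the expansion is stopped after finitely many terms. The approximation fails for $x$ of order $1/m$, where the binomial distribution is close to Poisson. There, concavity comes from an exact identity. For still smaller $x$, only $\psi_1(x)\approx mx$ matters, and the eigenfunction can be continued by dilation.

\subsection{Rigorous Estimates}

We write $g=O_*(F)$ if $|D^rg|\le C_rF$ for every $r\ge0$. Let $\chi:\mathbb R\to[0,1]$ be a fixed smooth function that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$.

\begin{lem}\label{lem:tails}
Let $z_k=(k-(m+1)x)/\sigma$.
\begin{enumerate}
\item[(a)] For $r\ge1$, $|D^r\hat\psi_k|\le C_r(1+\sigma+|k-mx|)^r$. Both $b_k$ and $v(\psi_k)$ are at most $Ce^{-c|k-mx|/(1+\sigma)}$.
\item[(b)] One can write $\hat\psi_k(x)=\Psi(x,z_k)$ with a smooth function $\Psi$. For fixed $r,r'\ge0$, there are $\sigma_0,C$ such that, for $\sigma\ge\sigma_0$ and $|z|\le2\sigma^{1/8}$,
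\[
|\Psi-\hat Q(z)|\le1,\qquad\big|D^r\partial_z^{r'}\big(\Psi-\hat Q(z)\big)\big|\le C(1+|z|)^C/\sigma.
\]
\item[(c)] Fix $v_0>0$ and let $v(x)\ge v_0$. Then $D\hat\psi_k\ge c\sqrt m$ whenever $v(\psi_k)\ge m^{-8}$. Every interval $I\subset[-2\ln m,2\ln m]$ contains at least $c\sqrt m\,|I|(1+\max_{w\in I}|w|)^{-1/2}-1$ of the numbers $\hat\psi_k(x)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(a) Let $Y\sim\mathrm{Bin}(m,x)$. Bernstein's inequality gives the tail bounds and $\E|Y-mx|^r\le C_r(1+\sigma)^r$. We have
\[
\hat\psi_k=\ln\sum_{l\ge k}\binom mle^{lu}-\ln\sum_{l<k}\binom mle^{lu}.
\]
Thus $D^r\hat\psi_k$ is the difference of the $r$-th cumulants of $Y-mx$ given $Y\ge k$ and given $Y<k$. It suffices to bound the corresponding absolute moments. If $k\le k_0=\lfloor mx\rfloor$, then $\Pr(Y\ge k)\ge\frac12$, and the unconditional bound applies. If $k>k_0$, log-concavity shows that $Y-k$ given $Y\ge k$ is stochastically smaller than $Y-k_0$ given $Y\ge k_0$. The event $Y<k$ is treated symmetrically.

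(b) The function $\psi_k$ is the distribution function of $\mathrm{Beta}(k,m+1-k)$. Substituting $\hat y=u+s/\sigma$ in the beta integral gives $\Psi=\ln(B_-/B_+)$, where
\[
B_\pm=\int_{\pm s>0}e^{zs-K(s)}\dd s,\qquad K(s)=(m+1)\big[\ln(1-x+xe^{s/\sigma})-xs/\sigma\big].
\]
Write $\tilde v(u)=v(x)$. By Taylor's formula,
\[
K(s)=\frac{m+1}m\,s^2\int_0^1(1-t)\frac{\tilde v(u+ts/\sigma)}{\tilde v(u)}\dd t.
\]
The function $\ln\tilde v$ is $1$-Lipschitz with bounded higher derivatives, and $1/\sigma=O_*(1/\sigma)$. Hence
\[
K(s)\ge c\min(s^2,\sigma|s|),\qquad|D^r(K(s)-s^2/2)|\le C\sigma^{-1}(1+|s|)^Ce^{|s|/\sigma},
\]
where the power of $1+|s|$ is $3$ when $r=0$.

Let $B_\pm^0\ge c/(1+|z|)$ be the integrals with $s^2/2$ in place of $K$. The range $|s|>\sigma^{1/4}$ contributes $O(e^{-c\sqrt\sigma})$ to $B_\pm$, to $B^0_\pm$, and to their derivatives. On the remaining range, $|K-s^2/2|\le1$. Also,
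\[
\int_{\pm s>0}(1+|s|)^pe^{zs-s^2/2}\dd s\le C_p(1+|z|)^pB^0_\pm.
\]
It follows that $B_\pm/B_\pm^0-1=O((1+|z|)^3/\sigma)$, and that its derivatives are $O((1+|z|)^C/\sigma)$. Since $\ln(B_-^0/B_+^0)=\hat Q(z)$, this proves (b).

(c) Here $\sigma\asymp\sqrt m$. By (b), $\Psi-\hat Q$ and its first derivatives are $o(1)$ for $|z|\le\ln m$. In this range,
\[
-\partial_z\Psi\asymp1+|z|\asymp(1+|\Psi|)^{1/2},
\]
and the values of $\Psi$ cover $[-2\ln m,2\ln m]$. The points $z_k$ have spacing $1/\sigma$, which gives the count. If $v(\psi_k)\ge m^{-8}$, Hoeffding's inequality forces $|z_k|\le\ln m$. Then $Dz_k\le-\sigma/2$, and the chain rule gives $D\hat\psi_k\ge c\sqrt m$.
\end{IEEEproof}

\begin{lem}\label{lem:smooth}
Fix $\beta\in(0,\frac12]$. If $g=O_*(v^\beta)$, then $Rg=O_*\big(m^{-1/2}\min(1,\sigma^{2\beta})\big)$.
\end{lem}
\begin{IEEEproof}
Fix $r$. We must bound $D^r\big(\sum_kg(\psi_k)-\cI(g)\sigma\big)$, and by symmetry we may assume $x\le\frac12$. Choose $\sigma_0$ so that Lemma~\ref{lem:tails}(b) holds for all orders up to $3r+2$.

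If $\sigma\le\sigma_0$, then $t=mx$ is bounded and $\psi_k\le t^k/k!$. Lemma~\ref{lem:tails}(a) gives
\begin{equation}
|D^r[g(\psi_k)]|\le Ck^r(t^k/k!)^\beta. \label{eq:poisson}
\end{equation}
The sum over $k$ is $O(\sigma^{2\beta})$, and so is $D^r\sigma$.

If $\sigma\ge\sigma_0$, we multiply the $k$-th term by $\chi(z_k\sigma^{-1/8})$. By Lemma~\ref{lem:tails}(a), this changes the $r$-th derivative of the sum by $O(1)$. Put $F(x,z)=\chi(z\sigma^{-1/8})g(y)$, where $\hat y=\Psi(x,z)$. By Lemma~\ref{lem:tails}(b), $F-g(Q(z))$ and its derivatives up to order $3r+2$ are $O(e^{-cz^2}/\sigma)$. The integers $k$ with $|z_k|\le2\sigma^{1/8}$ lie in $[1,m]$, so Poisson summation gives
\[
\sum_kF(x,z_k)=\sigma\sum_{j\in\mathbb Z}e^{-2\pi\mathrm ij(m+1)x}\int F(x,z)e^{-2\pi\mathrm ij\sigma z}\dd z.
\]
The term $j=0$ differs from $\cI(g)\sigma$ by a function whose $r$-th derivative is $O(1)$. For $j\ne0$, each application of $D$ costs a factor $O(|j|\sigma^2)$, apart from powers of $z$ inside the integral. After $2r+2$ integrations by parts in $z$, the $r$-th derivative of the $j$-th term is therefore
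\[
O\big(\sigma(|j|\sigma^2)^r(|j|\sigma)^{-2r-2}\big).
\]
These bounds sum to $O(1)$.
\end{IEEEproof}

\begin{lem}\label{lem:SV}
We have $\cN(SV)\ge cV$ and $SV\ge cV$.
\end{lem}
\begin{IEEEproof}
Differentiating~\eqref{eq:psi} gives, for $1\le j<m$,
\begin{equation}
\psi_j'=\frac{jb_j}x,\qquad\psi_{j+1}'=\frac{(m-j)b_j}{1-x},\qquad\sum_{k\le j}\psi_k''=-\sum_{k>j}\psi_k''=-\frac{\psi_j'\psi_{j+1}'}{b_j}. \label{eq:partial}
\end{equation}
Let $w=-V''=\frac14v^{-3/2}$, and let $\bar w_j$ be the mean of $w$ on $[\psi_{j+1},\psi_j]$, an interval of length $b_j$. Summation by parts yields
\[
-\sqrt m\,(SV)''=\sum_{k=1}^mw(\psi_k)(\psi_k')^2-\sum_{j=1}^{m-1}\bar w_j\,\psi_j'\psi_{j+1}'.
\]
The function $w^{-1/2}=2v^{3/4}$ is concave. Bounding it below by its chord and integrating gives $\bar w_j\le\sqrt{w(\psi_j)w(\psi_{j+1})}$. With $\alpha_k=\sqrt{w(\psi_k)}\,\psi_k'$ and $\alpha_0=\alpha_{m+1}=0$, we obtain
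\[
-\sqrt m\,(SV)''\ge\frac12\sum_{k=0}^m(\alpha_k-\alpha_{k+1})^2\ge\frac{\alpha_1^2}2\ge\frac18\sqrt m\,x^{-3/2}(1-x)^{2m-2}.
\]
By Lemma~\ref{lem:smooth}, $\cN(SV)=(\kappa/4+O(1/\sigma))V$. This proves the first claim when $\sigma$ exceeds a suitable constant. The last display and symmetry cover the other values of $\sigma$. Finally, $SV-cV$ is concave for small $c$ and vanishes at both endpoints, so it is nonnegative.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:h}}\label{sub:h}

Lemma~\ref{lem:smooth} with $\beta=\frac18$ shows that $S$ satisfies~\eqref{eq:drift}, and that $R^jV=O_*(m^{-3j/8}W)$ for each fixed $j$. With $\beta=\frac12$, it gives $R^jV=O_*(V)$. Let $L=5A+5$ and
\[
f=\sum_{j=0}^{3L-1}\Lambda^{-j}R^jV.
\]
Uniformly for $\Lambda\in[1,2\kappa]$, we have $\cI(f)=\kappa+O(m^{-3/8})$. By continuity, we can choose $\Lambda$ so that $\cI(f)=\Lambda$. Then $f$ is symmetric, $f=O_*(V)$, and
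\begin{equation}
Sf-\Lambda f=\Lambda^{1-3L}R^{3L}V=O_*(m^{-L}). \label{eq:f}
\end{equation}

We claim that $f\asymp V$ and $\cN f\asymp V$ on $[m^{-L},\frac12]$. Since $f-V=O_*(m^{-3/8}W)$, Lemma~\ref{lem:smooth} and~\eqref{eq:f} give
\[
\Lambda f=SV+O_*(m^{-3/8}V+m^{-3/4}W+m^{-L}).
\]
On $[m^{-3/2},\frac12]$ the error is $O_*(m^{-3/16}V)$, so Lemma~\ref{lem:SV} proves the claim there.

Now let $m^{-L}\le x\le m^{-3/2}$ and $t=mx$. Both $\hat\psi_1$ and $\hat t$ equal $u+\ln m+O_*(t)$. Also, $\sum_{k\ge2}f(\psi_k)=O_*(t)$ by~\eqref{eq:poisson}. Hence
\begin{equation}
\Lambda\sqrt m\,f(x)=f(mx)+O_*(mx). \label{eq:dilate}
\end{equation}
The error is $o(\sqrt{mx})$, and the operator $x^2\,\mathrm d^2/\mathrm dx^2$ commutes with dilations. So the claim passes from $mx$ to $x$ with the loss of a constant factor. At most $L$ such steps are needed.

Put $x_1=m^{-L}$ and define $h=f$ on $[2x_1,\frac12]$. For $0<x\le2x_1$, define recursively
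\[
h(x)=\big(1-\chi(x/x_1)\big)f(x)+\chi(x/x_1)\frac{h(mx)}{\Lambda\sqrt m}.
\]
Set $h(0)=0$ and extend $h$ by symmetry. By~\eqref{eq:dilate}, $h=f+O_*(\sqrt m\,x)$ on $[x_1,2x_1]$. Thus $h\asymp\cN h\asymp V$ on $[x_1,\frac12]$.

For $x<x_1$, choose $j$ with $m^jx\in[x_1,mx_1)$. Then $h(x)=(\Lambda\sqrt m)^{-j}h(m^jx)$, so $\cN h\asymp h\asymp\Lambda^{-j}\sqrt x$. Since $j\le\log_m(1/x)$, we have $x^{0.1}\le\Lambda^{-j}\le1$. This proves the bounds on $h$ and $\cN h$.

It remains to estimate $Sh-\Lambda h$. For $x\le m^{-L/2}$, both $\sqrt m\,Sh(x)$ and $\Lambda\sqrt m\,h(x)$ equal $h(mx)+O(mx)$. Therefore
\[
|Sh-\Lambda h|/h\le C\sqrt m\,x^{0.4}\le Cm^{1/2-L/5}.
\]
For $m^{-L/2}\le x\le\frac12$, we have $h(x)=f(x)\ge cm^{-L/4}$. Since $\sup|h-f|\le Cm^{-L/2}$, equation~\eqref{eq:f} gives $|Sh-\Lambda h|/h\le Cm^{1/2-L/4}$. Both bounds are at most $m^{-A}$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:defect}}\label{sub:defect}

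We first modify $h$ so that it gains near the endpoints, at a controlled cost in the middle. We claim that there is a constant $v_0>0$ such that, for each $\delta\in[m^{1-A},1/\ln m]$, some function $g$ satisfies
\begin{equation}
Sg\ge(1+\delta)\Lambda g-C\delta\,\mathbf 1\{v\ge v_0\}. \label{eq:g}
\end{equation}
In addition, $g-cv$ is concave, $cv\le g\le Mv$ for some $M=M(m,\delta)$, and $\cN g\ge cV$ wherever $v\ge m^{-2}$.

Let $g_1=h^{1+\delta}$. Since $|Dh|\le h$, we have $\cN g_1\ge cg_1$. Put $\omega=S(h^{1/2})/h^{1/2}$. By H\"older's inequality,
\[
Sg_1\ge(Sh)^{1+2\delta}\big(S(h^{1/2})\big)^{-2\delta}\ge(\Lambda-m^{-A})\,\omega^{-2\delta}g_1.
\]
If $v\ge m^{-2}$, Lemma~\ref{lem:smooth} applied to $v^{1/4}$ gives $\omega\le C(v^{1/4}+m^{-1/4})$. If $x\le2m^{-2}$, then
\[
\sqrt m\,S(h^{1/2})\le h(\psi_1)^{1/2}+C\sqrt{mx}\le Ch(\psi_1)^{1/2}\le C(\sqrt m\,Sh)^{1/2},
\]
so $\omega\le Cm^{-1/4}$. Hence $\omega\le C$ everywhere, and $\omega\le1/e$ when $v$ is below some constant $v_0$. It follows that $g_1$ satisfies~\eqref{eq:g}, even with $1+\frac32\delta$ in place of $1+\delta$.

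For fixed $m$ and $x\to0$, we have $Sg_1\sim m^{-1/2}g_1(\psi_1)$ and $v(\psi_1)\sim mv$. So there is an $x_2>0$ such that, on $(0,x_2]$,
\[
m^{-1/2}g_1(\psi_1)\ge(1+\delta)\Lambda g_1,\qquad m^{-1/2}v(\psi_1)\ge(1+\delta)\Lambda v.
\]
Thus $g=\min(g_1,Mv)$ satisfies~\eqref{eq:g} outside $[x_2,1-x_2]$ for every $M$. Choose $M\ge1$ so large that $g_1<Mv$ on $\{v\ge m^{-2}\}$ and at every $\psi_k(x)$ with $x\in[x_2,1-x_2]$. Then~\eqref{eq:g} holds everywhere. The other properties follow because $g_1-cv$ is concave and $h^\delta\ge c$ on $\{v\ge m^{-2}\}$.

With $\delta=m^{1-A}$, equations~\eqref{eq:jensen} and~\eqref{eq:g} give $S_Gg\ge(1-m^{2-A})\Lambda g$ for every kernel. Iterating proves the first assertion of the lemma.

For the second, let $y=l/m$ and $s=\sigma(y)$, so that $\frac12\le s^2\le l$. We add to $g$ the bump
\[
e=\frac{c_1d}{\sqrt m\,s^2}\,\chi\Big(\frac{s(u-\hat y)}{C_1}\Big).
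\]
Apply Lemma~\ref{lem:tails}(c) to the interval of radius $C_1/s$ about $\hat y$. Since $v(y)(1+|\hat y|)$ is bounded, we can choose the constant $C_1$ so that the main term of the count is at least $2$. The count is then at least $c\sqrt m/(s\sqrt{\ln m})$, and
\begin{equation}
Se\ge cc_1d\,l^{-3/2}(m\ln m)^{-1/2}\quad\text{wherever }v\ge v_0. \label{eq:Se}
\end{equation}

On the support of $e$, we have $v\asymp v(y)\ge1/(2m)$. Also $b_l\ge c/s$ there, because $b_l$ has its maximum $b_l(y)\ge c/s$ at $y$ and $D^2\ln b_l=-mv$. Since $|\cN e|\le Cc_1/\sqrt m$, the function $g/2+e$ is concave for small $c_1$. By~\eqref{eq:jensen}, and decreasing $c_1$ if necessary, every kernel of the scheme satisfies
\[
(S_G-S)(g+e)\ge\tfrac12(S_G-S)g\ge cm^{-1/2}d\,b_l^2\ge2\Lambda e.
\]
Choose $\delta$ to be a small constant multiple of the right side of~\eqref{eq:Se}. This value lies in the permitted range. Adding the three estimates gives $S_G(g+e)\ge(1+\delta)\Lambda(g+e)$. As $(g+e)/v$ is bounded above and below, iteration gives~\eqref{eq:lower}.\hfill$\blacksquare$

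\section{Kernels That Are Almost MDS}\label{sec:near}

In this section, $G$ satisfies the hypotheses of Lemma~\ref{lem:near}. The gain from its defect may be far smaller than the error in Lemma~\ref{lem:h}. We therefore follow the signed difference between one step of $G$ and one step of the RS kernel. All errors are then proportional to that difference.

\subsection{The Adjoint Operator}

Each $a_{k,l}$ is within $2m^{-50}$ of $0$ or $1$, and exactly $l$ of them are close to $1$ for each $l$. By monotonicity in $l$, we can relabel the $\varphi_k$ so that $a_{k,l}$ is close to $\mathbf 1\{l\ge k\}$. In particular, $P_{kk}\ge\frac12$. For $l\in\{0,1,m-1,m\}$ the approximation is exact, because $ma_{k,l}$ is an integer. Hence
\begin{equation}
|\varphi_k-\psi_k|\le H_k\triangleq\sum_jP_{kj}|\psi_j-\psi_k|=\sum_l\big|a_{k,l}-\mathbf 1\{l\ge k\}\big|\,b_l\le4m^{-48}v^2. \label{eq:H}
\end{equation}
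Concavity and symmetry give $|h(\varphi_k)-h(\psi_k)|\le h(H_k)$, and likewise for $W$. It follows that $S_G$ satisfies~\eqref{eq:drift} and
\begin{equation}
|S_Gh-\Lambda h|\le\eta h,\qquad\eta\triangleq m^{-23}. \label{eq:eta}
\end{equation}

We use the Moore--Shannon inequality~\cite{MS,BES}: if $\varphi(x)$ is the probability of an increasing event under independent Bernoulli$(x)$ trials, then $D\varphi\ge v(\varphi)$. We also use that every nonnegative combination $p$ of the $b_l$ satisfies $|Dp|\le mp$ and $|D^2p|\le m^2p$. This applies to $\varphi_k$, $1-\varphi_k$, and $H_k$. Consequently,
\begin{equation}
1\le D\hat\varphi_k\le2m,\qquad|D^2\hat\varphi_k|\le4m^2. \label{eq:expand}
\end{equation}
By~\eqref{eq:H} and Lemma~\ref{lem:tails}(c), for $u$ in any fixed bounded interval,
\begin{equation}
D\hat\varphi_k\ge c\sqrt m\quad\text{whenever }v(\varphi_k)\ge2m^{-8}. \label{eq:strong}
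\end{equation}

Each $\hat\varphi_k$ is a diffeomorphism of the $u$-axis. It sends a signed density $\xi$ to $\hat\varphi_{k*}\xi=(\xi/D\hat\varphi_k)\circ\hat\varphi_k^{-1}$. For continuously differentiable $\xi$, define
\[
\cL\xi=\frac1{\Lambda\sqrt m}\sum_k\hat\varphi_{k*}\xi,\qquad\langle\xi,g\rangle=\int\xi g\dd u,\qquad|\xi|_h=\langle|\xi|,h\rangle,\qquad\|\xi\|=\langle|\xi|+m^{-3}|D\xi|,W\rangle.
\]
We only consider $\xi$ with $\|\xi\|<\infty$. Since $\langle\cL\xi,g\rangle=\Lambda^{-1}\langle\xi,S_Gg\rangle$, equation~\eqref{eq:eta} gives
\begin{equation}
|\cL\xi|_h\le(1+\eta)|\xi|_h,\qquad|\langle\cL\xi-\xi,h\rangle|\le\eta|\xi|_h. \label{eq:mass}
\end{equation}
Let $\cL_0$ be the corresponding operator for the RS kernel. It also satisfies~\eqref{eq:mass}.

\begin{lem}\label{lem:LY}
We have $\|\cL\xi\|\le\frac12\|\xi\|+C|\xi|_h$, and the same holds for $\cL_0$.
\end{lem}
\begin{IEEEproof}
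By~\eqref{eq:drift}, there is a constant $v_1>0$ such that $S_GW\le W/4$ when $v\le v_1$. Thus $S_GW\le W/4+Ch$ everywhere. We also have
\[
\frac1{\sqrt m}\sum_k\frac{W(\varphi_k)}{D\hat\varphi_k}\le\frac W2.
\]
For $v\le v_1$, this follows from~\eqref{eq:expand}. For $v\ge v_1$, the terms covered by~\eqref{eq:strong} contribute $O(m^{-1/2})$. So do the others, since they have $W(\varphi_k)\le2/m$. A change of variables and~\eqref{eq:expand} now give
\[
\|\cL\xi\|\le(1+4/m)\langle|\xi|,S_GW\rangle+\tfrac12m^{-3}\langle|D\xi|,W\rangle,
\]
which proves the claim. The proof for $\cL_0$ is identical.
\end{IEEEproof}

\begin{lem}\label{lem:cancel}
Fix $C_2$. If $\|\xi\|\le C_2|\xi|_h$ and $|\langle\xi,h\rangle|\le\frac12|\xi|_h$, then $|\cL^9\xi|_h\le(1-m^{-14})|\xi|_h$.
\end{lem}
\begin{IEEEproof}
Normalize $|\xi|_h=1$. The positive and negative parts satisfy $\langle\xi_\pm,h\rangle\ge\frac14$. Since $h/W\le Cv^{3/8}$, there is a constant integer $U\ge1$ such that
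\[
\int_{-U}^U\xi_\pm\dd u\ge c,\qquad\int_{-U}^U|D\xi|\dd u\le Cm^3.
\]
Partition $[-U,U]$ into intervals $I$ of length $m^{-4}$. Then $\sum_I|I|\min_I\xi_\pm\ge c-C/m$. So there are intervals $I_\pm$ in the partition on which $\xi_\pm\ge c$.

For each $u\in[-U,U]$, Lemma~\ref{lem:tails}(c) and~\eqref{eq:H} give a $k$ with $|\hat\varphi_k(u)|\le1$. By~\eqref{eq:strong}, the image under $\hat\varphi_k$ of the interval of radius $r\le2$ about $u$ contains the interval of radius $\min(2,c\sqrt m\,r)$ about $\hat\varphi_k(u)$. Hence, for each sign, some composition of nine maps carries $I_\pm$ over $[-1,1]$. Its derivative is at most $(2m)^9$. Therefore both $\cL^9\xi_+$ and $\cL^9\xi_-$ are at least $cm^{-13.5}$ on $[-1,1]$. This common part cancels, and
\[
|\cL^9\xi|_h\le(1+\eta)^9-cm^{-13.5}\le1-m^{-14}.
\]
\end{IEEEproof}

\begin{lem}\label{lem:positive}
If $\langle\xi,h\rangle>0$, $|\xi|_h\le m^4\langle\xi,h\rangle$, and $\|\xi\|\le2^{m^2}\langle\xi,h\rangle$, then $\langle\cL^n\xi,h\rangle>0$ for all $n$.
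\end{lem}
\begin{IEEEproof}
Normalize $\langle\xi,h\rangle=1$, and put $\xi_n=\cL^n\xi$ and $n_1=m^{16}$. For $n\le n_1$, equation~\eqref{eq:mass} gives $|\xi_n|_h\le2m^4$ and $\langle\xi_n,h\rangle\in[\frac12,\frac32]$. Lemma~\ref{lem:LY} then gives $\|\xi_n\|\le Cm^4$ for $m^2\le n\le n_1$.

Suppose that $|\xi_{n_1}|_h>m^4/2$. By~\eqref{eq:mass}, $|\xi_n|_h>m^4/4$ for all $n\le n_1$. So Lemma~\ref{lem:cancel} applies at every $n\in[m^2,n_1]$, and
\[
|\xi_{n_1}|_h\le4m^4(1-m^{-14})^{n_1/10}.
\]
This is a contradiction. Hence $\xi_{n_1}$ satisfies the hypotheses of the lemma, and we can repeat the argument.
\end{IEEEproof}

\subsection{The Effect of One Step}

The next lemma shows that the gain from Jensen's inequality controls the entire change in the density. The loss is polynomial in $m$, however small the defect is.

\begin{lem}\label{lem:key}
If $\nu\ge0$ and $|D\nu|\le\nu$, then $\zeta=\cL\nu-\cL_0\nu$ satisfies $|\zeta|_h\le Cm^3\langle\zeta,h\rangle$.
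\end{lem}
\begin{IEEEproof}
Let $J_k=h(\varphi_k)-\sum_jP_{kj}h(\psi_j)\ge0$. Since $P$ is doubly stochastic, $\Lambda\sqrt m\,\langle\zeta,h\rangle=\sum_k\langle\nu,J_k\rangle$. Fix $k$, drop it from the notation, and put $r=H/v(\psi)$. It suffices to prove that
\begin{equation}
|\hat\varphi_*\nu-\hat\psi_*\nu|_h\le Cm^3\langle\nu,J\rangle. \label{eq:onek}
\end{equation}
We first show that
\begin{equation}
J\ge\frac cm\big(h(\varphi)+h(\psi)\big)\min(1,r). \label{eq:J}
\end{equation}

If $|z-y|\le v(y)/2$, concavity gives $h(z)\asymp h(y)$ and $v(z)\asymp v(y)$, so $-h''(z)\ge ch(y)/v(y)^2$. With $\theta(s)=\min(s,s^2)$, it follows for all $y,z\in(0,1)$ that
\[
h(y)+h'(y)(z-y)-h(z)\ge c\,h(y)\,\theta\big(|z-y|/v(y)\big).
\]
Take $y=\varphi$ and $z=\psi_j$, and average over row $k$ of $P$. This gives
\[
J\ge c\,h(\varphi)\sum_jP_{kj}\,\theta\Big(\frac{|\psi_j-\varphi|}{v(\varphi)}\Big)\stackrel{(a)}\ge\frac c{12}\,h(\varphi)\sum_jP_{kj}\,\theta\Big(\frac{|\psi_j-\psi|}{v(\varphi)}\Big),
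\]
where $(a)$ uses $\theta(s+s')\le4\theta(s)+4\theta(s')$ and $P_{kk}\ge\frac12$. The latter also gives $h(\varphi)\ge h(\psi)/2$.

If $v(\varphi)\ge2v(\psi)$, then $|\psi-\varphi|\ge v(\varphi)/2$, and the term $j=k$ of the first sum proves~\eqref{eq:J}. Otherwise we use the second sum. For $j\ne k$, equation~\eqref{eq:partial} and the Moore--Shannon inequality give
\[
|\psi_j-\psi|\ge\min(b_{k-1},b_k)\ge v(\psi)/m.
\]
So each nonzero argument $s$ is at least $1/(2m)$, and $\theta(s)\ge s/(2m)$. Thus $J\ge c\,h(\varphi)r/m$, which again proves~\eqref{eq:J}.

Now write $\nu=\nu^{(1)}+\nu^{(2)}$, where $\nu^{(1)}=\nu\min(1,(2-4r)_+)$. The part $\nu^{(2)}$ is supported on $\{r\ge\frac14\}$. By~\eqref{eq:J}, its contribution to~\eqref{eq:onek} is at most
\[
\langle\nu^{(2)},h(\varphi)+h(\psi)\rangle\le Cm\langle\nu,J\rangle.
\]
The part $\nu^{(1)}$ is supported on $\{r\le\frac12\}$. Since $|Dr|\le3mr$, it is locally Lipschitz with $|D\nu^{(1)}|\le7m\nu$. Let $\varphi^t=(1-t)\psi+t\varphi$. On $\{r\le\frac12\}$, we have $|\varphi^t-\psi|\le v(\psi)/2$, and hence
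\[
h(\varphi^t)\le Ch(\psi),\qquad D\varphi^t\ge v(\psi)/2,\qquad|D^2\varphi^t|\le Cm^2v(\psi).
\]
Let $f$ be smooth and compactly supported in $(0,1)$, with $|f|\le h$. Differentiation in $t$ and integration by parts in $u$ give
\[
\langle\nu^{(1)},f(\varphi)-f(\psi)\rangle=-\int_0^1\!\!\int f(\varphi^t)\,D\Big[\frac{(\varphi-\psi)\nu^{(1)}}{D\varphi^t}\Big]\dd u\dd t.
\]
Since $|\varphi-\psi|\le H$ and $|D(\varphi-\psi)|\le mH$, the integrand is bounded by $Cm^2h(\psi)\,r\nu\,\mathbf 1\{r\le\frac12\}$. By~\eqref{eq:J}, this is at most $Cm^3J\nu$. Taking the supremum over $f$ proves~\eqref{eq:onek}.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:near}}

Lebesgue measure in $x$ has density $v$ in $u$. Let $\nu_j=\cL_0^jv$. We first check that $|D\nu_j|\le\nu_j$ for all $j$.

Consider positive densities $p(x)$ for which $xp$ is nondecreasing and $(1-x)p$ is nonincreasing. (This is the quantile form of bi-log-concavity~\cite{DKW}.) The class contains $p=1$ and is closed under positive combinations. The image $p_k$ of $p$ under $y=\psi_k(x)$ satisfies
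\[
yp_k(y)=xp(x)\frac{\psi_k}{x\psi_k'}=xp(x)\sum_{l\ge k}\frac{b_l}{kb_k},
\]
which is nondecreasing. The other condition is preserved by symmetry. Hence $\nu_j/v$ is in the class, which means that $-x\le D\ln\nu_j\le1-x$.

Next, Lemma~\ref{lem:LY} and $|\nu_{j+1}|_h\ge(1-\eta)|\nu_j|_h$ show by induction that $\|\nu_j\|\le C|\nu_j|_h$. Fix $j$ and put $\nu=\nu_j/|\nu_j|_h$. As in Lemma~\ref{lem:cancel}, $\nu$ has mass at least $c$ on a fixed bounded interval. Since $|D\ln\nu|\le1$, it follows that $\nu\ge c$ on $[-1,1]$.

Because $G$ is not MDS and $\binom ml a_{k,l}$ is an integer, some $d_l\ge2^{-m-1}$. For $|u|\le1$, we have $b_l\ge4^{-m}$. As $h-cv$ is concave, equation~\eqref{eq:jensen} shows that $\zeta=\cL\nu-\cL_0\nu$ satisfies
\[
\langle\zeta,h\rangle\ge cm^{-1/2}32^{-m}\ge e^{-4m}.
\]
Put $\xi=\zeta-e^{-5m}\cL_0\nu$. Then $\|\xi\|\le C$ and $\langle\xi,h\rangle\ge\frac12\langle\zeta,h\rangle$. Lemma~\ref{lem:key} gives $|\xi|_h\le m^4\langle\xi,h\rangle$. So Lemma~\ref{lem:positive} applies, and for all $i,j\ge0$,
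\[
\langle\cL^{i+1}\nu_j,h\rangle\ge(1+e^{-5m})\langle\cL^i\nu_{j+1},h\rangle.
\]
Chaining $n$ of these inequalities gives $\langle\cL^nv,h\rangle\ge(1+e^{-5m})^n\langle\cL_0^nv,h\rangle$. This is the assertion of the lemma.\hfill$\blacksquare$

\section{Erasure Channels with Small Alphabets}\label{sec:small}

For $q\ge m$, the RS kernel is available and a larger field brings no improvement. For $q\le m/2$ there is a loss, whose order is given by the next theorem.

\begin{thm}\label{thm:price}
There are absolute constants $c,C,m_0>0$ with the following property. Let $m\ge m_0$, let $q\le m/2$ be a prime power, let $\epsilon\in(0,1)$, and put
\[
\tau=\frac1{q\sqrt m\,(\ln m)^{3/2}}.
\]
Every scheme over $\F_q$ has $\Delta_n(\epsilon)\ge N^{-\rho_m+c\tau}$ for all large $n$. Some scheme over $\F_q$ with one kernel per stage has $\Delta_n(\epsilon)\le N^{-\rho_m+C\tau}$ for all large $n$.
\end{thm}
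\begin{IEEEproof}
Take $A=60$. For the lower bound, we show that every kernel over $\F_q$ has $d_2\ge1/(6q)$. The claim then follows from Lemma~\ref{lem:defect}, \eqref{eq:gap}, and~\eqref{eq:rho}.

The inputs lost under $E$ are the pivot columns of the rows of $G^{-1}$ indexed by $E$. So a pair $E$ can lose $\{i,j\}$ only if its two rows are independent on columns $i,j$. The $m$ restricted rows lie on $q+1$ lines of $\F_q^2$. Hence the fraction of dependent pairs is at least
\[
\frac{m/(q+1)-1}{m-1}\ge\frac1{q+1}-\frac1{2q}\ge\frac1{6q}.
\]
Two independent random pairs therefore lose different sets with probability at least $1/(6q)$. The symmetric difference of these sets has expected size $2d_2$, and has size at least $2$ when they differ. Thus $d_2\ge1/(6q)$.

For the upper bound, let $Z=V/(1+\sigma^2)$. The Appendix gives a distribution on kernels whose mean operator $\bar S$ satisfies
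\begin{equation}
(\bar S-S)V\le CZ/q,\qquad(\bar S-S)W\le Cm^{-3/8}W. \label{eq:random}
\end{equation}
In particular, $\bar S$ satisfies~\eqref{eq:drift}. We have $Z=O_*(m^{-3/8}W)$. So the functions $CV-h$ and $Cm^{-3/8}W-Z$ are concave for large $C$. By~\eqref{eq:jensen}, \eqref{eq:random}, and Lemma~\ref{lem:smooth},
\[
\bar Sh\le Sh+CZ/q,\qquad\bar SZ\le\cI(Z)V+Cm^{-3/4}W.
\]
The substitution $u=\hat Q(z)$ gives
\[
\cI(Z)\le\frac C{\sqrt m}\int\frac{\exp(-\frac12||u|-\ln m|)}{\sqrt{1+|u|}}\dd u\le C\vartheta,\qquad\vartheta\triangleq(m\ln m)^{-1/2}.
\]
Thus, for some constant $C_1$,
\[
\bar Sh\le(\Lambda+m^{-A})h+C_1Z/q,\qquad\bar SZ\le C_1\vartheta W,\qquad\bar SW\le W/2+C_1h.
\]
It follows that $g=h+(C_1/q)Z+(2C_1^2\vartheta/q)W$ satisfies $\bar Sg\le(\Lambda+C\vartheta/q)g$.

Draw one kernel independently for each stage. Since $v\le Cg$, Lemma~\ref{lem:gap} with small $\beta$ and~\eqref{eq:rho} show that the right side of~\eqref{eq:gap} has mean at most $N^{-\rho_m+C\tau}$ for large $n$. By Markov's inequality and the Borel--Cantelli lemma, it is almost surely at most $N^{-\rho_m+(C+1)\tau}$ for all large $n$.
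\end{IEEEproof}

Pfister and Urbanke proposed a different route to small alphabets. Let $\bar\varphi_i$ be the average of $\varphi_i$ over $GL(m,\mathbb{F}_q)$, and define $\bar g_0=v^\beta$ and $\bar g_{n+1}=\frac1m\sum_i\bar g_n(\bar\varphi_i)$. They conjectured that $\bar g_n$ is concave for all $q$, $m$, $n$, and $\beta\in(0,1)$~\cite[Sec.~IV]{PU}. This is false.

\begin{thm}\label{thm:concave}
Let $m\ge2$, and choose $n$ with $m^{2n-2}>4\binom{m+1}2^n$, for example $m=2$ and $n=10$. For every sufficiently large prime power $q$, there is a $\beta_0>0$ such that $\bar g_n$ is not concave for any $\beta\in(0,\beta_0)$.
\end{thm}
\begin{IEEEproof}
For $w=(i_1,\dots,i_n)$, put $\bar\varphi_w=\bar\varphi_{i_n}\circ\dots\circ\bar\varphi_{i_1}$. As $\beta\to0$,
\[
m^n(\bar g_n-1)/\beta\to\Phi\triangleq\sum_w\ln v(\bar\varphi_w).
\]
A strict violation of concavity at three points persists under pointwise approximation. So it suffices to show that $\Phi$ is not concave for large $q$.

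For a uniform kernel, the inputs lost under an $l$-set are the pivots of a uniform $l$-dimensional subspace. By counting echelon forms, the pivots are $p_1<\dots<p_l$ with probability proportional to $q^{-\sum_j(p_j-j)}$. For $1\le l\le i$, the unique most likely pivot set containing $i$ is $\{1,\dots,l-1,i\}$. Hence $\E a_{i,l}\sim q^{l-i}$. As $q\to\infty$ and $y\to0$, it follows that
\[
\bar\varphi_i(y)\sim q^{-i}\Pi_i(qy),\qquad\Pi_i(t)\triangleq\sum_{l=1}^i\binom mlt^l.
\]
In particular, $\bar\varphi_i(y)\sim\binom miy^i$ if also $qy\to\infty$.

Let $M=m^{n-1}$ and $x=q^{-1/M}e^s$, with $s$ fixed. In the composition $\bar\varphi_w(x)$, every argument $y$ satisfies $qy\to\infty$, with one exception. If $i_1=\dots=i_{n-1}=m$, then the last argument satisfies $qy\to e^{Ms}$. After a constant depending on $q$ is subtracted, $\Phi(x)$ therefore converges to
\[
F(s)=s\sum_{w}{}^{'}\,i_1\cdots i_n+\sum_{i=1}^m\ln\Pi_i(e^{Ms}),
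\]
where the primed sum omits the exceptional words.

We have $\mathrm dF/\mathrm ds\le\sum_wi_1\cdots i_n=\binom{m+1}2^n$. Every term of $F$ is convex in $s$. The term $i=2$ has second derivative $M^2/4$ at the point where the two monomials of $\Pi_2$ are equal. At that point, $\mathrm d^2F/\mathrm ds^2>\mathrm dF/\mathrm ds$. So $F$ is not a concave function of $e^s$, and $\Phi$ is not concave for large $q$.
\end{IEEEproof}

\section{Conclusion}

For large $m$, the scaling of Reed--Solomon polar codes on erasure channels, averaged over the erasure probability, cannot be improved by any other linear kernel of size $m$. Only MDS kernels match it. When kernels may change between stages, restricting the field to size $q\le m/2$ costs $\Theta(q^{-1}m^{-1/2}(\ln m)^{-3/2})$ in the exponent.

Two questions remain. First, we have not computed $m_0$, and we do not know whether MDS kernels are optimal for every $m$. Second, for a single erasure probability or for varying kernels, Theorem~\ref{thm:pointwise} leaves room for a gain smaller than every power of $1/m$. We do not know whether such a gain is possible.

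\appendix[The Mean Operator for Random Kernels]

We prove~\eqref{eq:random}. For $q=2$, let $G$ be uniform on $GL(m,\F_2)$, as in~\cite{PU}. For $q\ge3$, fix orthogonal vectors $\mathbf a,\mathbf b\in\F_q^m$ with no zero entries. For example, let $\mathbf a$ be all ones and let the entries of $\mathbf b$ sum to zero. Let $G$ be uniform subject to $\cC_1=\mathbf a^\perp$ and $\cC_{m-1}=\langle\mathbf b\rangle$. Write $\bar P$ and $\bar\varphi_i$ for the means in this ensemble. We claim that, for $s\ge1$,
\begin{equation}
\sum_{j\le i-s}\bar P_{ij}\le q^{-s},\qquad\sum_{j\ge i+s}\bar P_{ij}\le q^{-s},\qquad\bar P_{2,1}=\bar P_{m-1,m}=0\ \text{ if }q\ge3. \label{eq:P}
\end{equation}

Let $1\le|E|=l<i$, and count the expected number of lines in $\cC_{i-1}$, but not in $\cC_i$, that are supported on $E$. For $q=2$, it is
\[
(2^l-1)2^{m-i}/(2^m-1)\le2^{l-i}.
\]
For $q\ge3$ and $i<m$, the space $\mathbf a^\perp\cap\F_q^E$ has dimension $l-1$ and does not contain $\mathbf b$. So the count is
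\[
(q^{l-1}-1)q^{m-i-1}/(q^{m-2}-1)\le q^{l-i}.
\]
For $q\ge3$ and $i=m$, it is zero. This proves the first bound, and also $\bar P_{2,1}=0$ for $q\ge3$.

Input $i$ is not lost exactly when $\cC_{i-1}^\perp$ and $\cC_i^\perp$ have the same restriction to $E$. Equivalently, $\cC_i^\perp\setminus\cC_{i-1}^\perp$ contains a word supported off $E$. The dual chain has the same distribution with $\mathbf a$ and $\mathbf b$ exchanged, so the rest of~\eqref{eq:P} follows.

For concave $g$, Jensen's inequality gives
\[
\sqrt m\,(\bar S-S)g\le\mathcal J(g)\triangleq\sum_i\Big(g(\bar\varphi_i)-\sum_j\bar P_{ij}g(\psi_j)\Big).
\]
For $\beta\in\{\frac18,\frac12\}$, the function $C(y^\beta+(1-y)^\beta)-v(y)^\beta$ is concave for large $C$. The conditions~\eqref{eq:P} are invariant under reversing the indices. It therefore suffices to deduce from them, for all $x$, that
\[
\mathcal J(y^{1/8})\le C\sigma^{1/4},\qquad\mathcal J(y^{1/2})\le\frac Cq\cdot\frac\sigma{1+\sigma^2}.
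\]

Take $\beta=\frac18$. For $z\ge y$ and $p\in[0,1]$, differentiation in $z$ shows that $(y+p(z-y))^\beta-y^\beta\le p^\beta(z^\beta-y^\beta)$. Also, $\bar\varphi_i\le\psi_i+\sum_{s<i}q^{-s}(\psi_{i-s}-\psi_i)$. Since $t\mapsto(y+t)^\beta-y^\beta$ is subadditive,
\[
\mathcal J(y^\beta)=\sum_i(\bar\varphi_i^\beta-\psi_i^\beta)\le\sum_{s\ge1}q^{-s\beta}s\,(\psi_1^\beta-\psi_m^\beta)\le C(\psi_1-\psi_m)^\beta\le C\sigma^{1/4}.
\]

For $\beta=\frac12$, we use $\sqrt{\E Y}-\E\sqrt Y\le\operatorname{Var}(\sqrt Y)/\sqrt{\E Y}$. This gives
\[
\mathcal J(y^{1/2})\le\sum_{i,j}\bar P_{ij}\frac{(\sqrt{\psi_j}-\sqrt{\psi_i})^2}{\sqrt{\bar\varphi_i}}\le4\sum_{i,j}\bar P_{ij}\big(\psi_j^{1/4}-\psi_i^{1/4}\big)^2\sqrt{\frac{\max(\psi_i,\psi_j)}{\bar\varphi_i}}.
\]
Put $e_j=(\psi_j^{1/4}-\psi_{j+1}^{1/4})^2\le\sqrt{b_j}$. We have $\bar\varphi_i\ge\psi_i/2$ and $\bar\varphi_i\ge\bar P_{ij}\psi_j$, so the square root is at most $(2/\bar P_{ij})^{1/2}$. By Cauchy--Schwarz, the terms with $|i-j|=s$ total at most $Cq^{-s/2}s^2\sum_je_j$. This is sufficient for $s\ge2$, and for all $s$ if $q=2$. For $s=1$ and $q\ge3$, we use $\bar\varphi_i\ge\psi_i/2$ and $\bar P_{2,1}=0$. Altogether,
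\[
\mathcal J(y^{1/2})\le\frac Cq\,\Sigma,\qquad\Sigma\triangleq e_1+\sum_{j=2}^{m-1}e_j\sqrt{\psi_j/\psi_{j+1}}.
\]

It remains to show that $\Sigma\le C\min(\sigma,1/\sigma)$. We have
\begin{equation}
\frac{\psi_j}{\psi_{j+1}}-1\le\frac{b_j}{b_{j+1}}=\frac{(j+1)(1-x)}{(m-j)x}\le
\begin{cases}(j+1)^2/(mx),&x\le\frac12,\\ 4\sigma^2,&x\ge\frac12.\end{cases} \label{eq:ratio}
\end{equation}
Suppose first that $\sigma\le\sigma_0$. For $x\le\frac12$, use $b_j\le(mx)^j/j!$. For $x\ge\frac12$, use $b_{m-j}\le(m(1-x))^j/j!$. In both cases, \eqref{eq:ratio} gives $\Sigma\le C\sigma$.

Now suppose that $\sigma\ge\sigma_0$. If $|z_j|\le\sigma^{1/8}$, then $b_j/b_{j+1}$ is bounded, and Lemma~\ref{lem:tails}(b) gives $e_j\le C\sigma^{-2}e^{-cz_j^2}$. These terms total $O(1/\sigma)$. By~\eqref{eq:ratio} and Lemma~\ref{lem:tails}(a), every other term is at most $C(\sigma^2+|j-mx|)e^{-c|j-mx|/\sigma}$. These also total $O(1/\sigma)$, and~\eqref{eq:random} follows.

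\end{document}
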